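\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newdefinition{definition}{Definition}
\newdefinition{remark}{Remark}
\newproof{proof}{Proof}
\newcommand{\eps}{\varepsilon}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\D}{\partial}
\newcommand{\cd}[1]{\langle #1\rangle}
\newcommand{\rl}[1]{\textsf{[#1]}}

\begin{document}
\begin{frontmatter}

\title{Renaming Makes Circular Coinduction for Regular Expressions
Exponentially More Efficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two regular expressions can be proved equivalent algebraically, from the axioms
of Kleene algebra, or coinductively, by exhibiting a bisimulation. We show that
the size of coinductive proofs depends exponentially on how their hypotheses may
be used. First, we give valid two-letter equations of length $O(n)$ whose proofs
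by circular coinduction up to congruence all have $2^{\Omega(n)}$ symbols. The
bound is unconditional. It holds with arbitrary auxiliary hypotheses, Kozen's
rules, substitution into proved lemmas, and any fixed finite set of further valid
equations. Second, we allow the letters of a hypothesis to be replaced by letters
or by $0$. Then every bisimulation that is described by a Boolean circuit and
verified in extended Frege yields, in polynomial time, a proof with a single
coinductive hypothesis. In particular, our equations acquire proofs of polynomial
size, although their proofs in Kleene algebra are exponential even when
subexpressions are shared.
\end{abstract}
\end{frontmatter}

\section{Introduction}

The equivalence of regular expressions has been axiomatized by
Salomaa~\cite{salomaa} and by Kozen~\cite{kozen}. Coalgebra offers another
method: one collects equations until the collection is closed under Brzozowski
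derivatives~\cite{brz}. Circular coinduction~\cite{rl} organizes this as a proof
system, in which a goal becomes a hypothesis once its derivatives have been added
to the goals. The method improves when hypotheses may also be used inside sums,
as in the algorithm of Bonchi and Pous~\cite{bp}, or inside arbitrary regular
contexts~\cite{rbr}.

Bonsangue, Caltais, Goriac, Lucanu, Rutten and Silva~\cite{source} turned
circular coinduction into a decision procedure for generalized regular
expressions, implemented in the prover \textsf{CIRC}. They motivate it by
comparing the two methods on classical regular expressions. Proofs of either kind
can be generated in polynomial space~\cite{kozen08,worthington}, and yet the
coinductive ones appear to be easier. They also ask how much is gained by
building the bisimulation modulo more axioms. We study both matters, for
classical regular expressions, in terms of the size of the \emph{shortest} proof.
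A lower bound on this size applies to every search strategy and every choice of
lemmas.

Our example is a fact about cards. In a deck of $2m+1$ cards, mark $m+1$. Shuffle
by rotating the deck ($a$) and by exchanging the top two cards ($b$), in any
order. At the end, one of the top $m+1$ cards is marked. This is expressed by the
equation
\begin{multline}\label{eq:php}
(a+b)^*=\\
(1+b^*a)^m\,\bigl((a+b)(b+a(b^*a)^{2m-1})\bigr)^*\,
\bigl(1+(a+b)(1+ab^*)^{m-1}\bigr),
\end{multline}
which has length $O(m)$ when the powers are written out.

The contributions of the paper are the following.
\begin{itemize}
\item Coinduction up to congruence needs proofs of size $2^{\Omega(m)}$
for~\eqref{eq:php}, even when it is combined with all of Kleene algebra and with
substitution into proved lemmas (Theorem~\ref{thm:lower}). No finite set of
further valid equations changes this.
\item Suppose that, in addition, letters in hypotheses may be replaced by letters
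or by $0$. Then coinduction polynomially simulates all bisimulations that are
given by Boolean circuits and verified in extended Frege
(Theorem~\ref{thm:upper}).
\item Consequently~\eqref{eq:php} has polynomial proofs with renaming. This form
of coinduction is thus exponentially more efficient than Kleene algebra and
coinduction up to congruence together (Corollary~\ref{cor:sep}). A
superpolynomial lower bound for it would imply a superpolynomial lower bound for
extended Frege, or else that $\mathrm{PSPACE}\not\subseteq\mathrm{P/poly}$
(Corollary~\ref{cor:barrier}).
\end{itemize}

The lower bound cannot come from showing that some expression in the proof is
large, since an ordinary bisimulation for~\eqref{eq:php} consists of short
equations. We use a nonstandard semantics in which a starred expression may lose
a marked card. If a small circular proof fails in this semantics, then a minimal
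failure has many symmetries, and we show that a failure with many symmetries is
impossible.

\medskip\noindent
\textit{Organization of the paper.} Section~\ref{sec:proofs} defines the proof
systems, and Section~\ref{sec:eq} the hard equations. Section~\ref{sec:model}
constructs the semantics, which Section~\ref{sec:lower} uses to prove the lower
bound. Section~\ref{sec:upper} treats renaming and is independent of the two
preceding sections. Section~\ref{sec:disc} discusses related work and open
questions.

\section{Regular Expressions and Circular Proofs}\label{sec:proofs}

Expressions are given by $e::=0\mid1\mid c\mid e+e\mid ee\mid e^*$, where $c$ is a
letter. A proof may use any finite alphabet. We write $L(e)$ for the language of
$e$, $|e|$ for its length, and $e\le f$ for $e+f=f$. An equation is \emph{valid}
if its sides have the same language. We put $o(e)=1$ if $\eps\in L(e)$, and
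$o(e)=0$ otherwise. A \emph{substitution} maps letters to expressions. It is a
\emph{renaming} if it maps each letter to a letter or to $0$.

\paragraph{\bf Derivatives}
The derivative $\D_c$ sends $c$ to $1$, sends $0$, $1$ and the other letters to
$0$, commutes with $+$, and satisfies
\[
\D_c(ef)=(\D_ce)f+o(e)\,\D_cf,\qquad \D_c(e^*)=(\D_ce)e^* .
\]
For words, $\D_\eps e=e$ and $\D_{uc}e=\D_c\D_ue$. Every starred subexpression of
$\D_ue$ is a subexpression of $e$.

Let $\doteq$ be the congruence generated by the laws of idempotent semirings.
Derivatives respect $\doteq$, and an expression has finitely many derivatives
modulo $\doteq$~\cite{brz}. Induction on $u\ne\eps$ gives
\begin{align}
\D_u(ef)&\doteq(\D_ue)f+\sum\{\D_wf\mid u=vw,\ v\in L(e),\ w\ne\eps\},
\label{eq:prod}\\
\D_u(e^*)&\doteq\sum\{(\D_we)e^*\mid u=vw,\ v\in L(e^*),\ w\ne\eps\}.
\label{eq:star}
\end{align}
Let $\tau$ be a substitution and $Z$ the set of letters $c$ with $o(\tau c)=1$.
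Induction on $e$, using~\eqref{eq:prod}, \eqref{eq:star} and the fact that
$o(\tau e)=1$ iff $L(e)$ meets $Z^*$, gives the chain rule
\begin{equation}\label{eq:chain}
\D_d(\tau e)\doteq\sum\{\D_d(\tau c)\cdot\tau(\D_{vc}e)\mid
v\in Z^*,\ c\text{ a letter}\}
\end{equation}
for every letter $d$. The sum has finitely many terms modulo $\doteq$.

\paragraph{\bf Kleene algebra}
The \emph{axioms} are all instances of $e=e$, of the idempotent semiring laws, and
of the unfolding laws $1+ee^*\le e^*$ and $1+e^*e\le e^*$. The \emph{rules} are
symmetry, transitivity, congruence (from $e=f$ infer $e+p=f+p$, $p+e=p+f$,
$ep=fp$, $pe=pf$ or $e^*=f^*$), and the two induction rules
\[
\frac{px\le x}{p^*x\le x}\qquad\qquad\frac{xp\le x}{xp^*\le x}\,.
\]
This system proves every valid equation~\cite{kozen}. When $pe=pf$ is inferred by
congruence, or $p^*x\le x$ by induction, we call $p$ the \emph{left factor} of
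the inference. The inequalities
\begin{equation}\label{eq:easy}
o(e)\le e,\qquad v\,\D_ve\le e,\qquad w\le e\ \text{ for }w\in L(e)
\end{equation}
are provable without the induction rules. The first two follow by induction on
$e$ and $v$, and they imply the third.

\begin{definition}[Proofs]\label{def:proof}
A \emph{proof} is a finite sequence of \emph{blocks}. A block is a finite sequence
of equations, called \emph{lines}. Each line $e=f$ has one of the following
justifications.
\begin{itemize}
\item[] \rl{Axiom}: it is an axiom.
\item[] \rl{Rule}: it follows by a rule from earlier lines of its block.
\item[] \rl{Lemma}: it is a substitution instance, or a derivative, of a line of
an earlier block.
\item[] \rl{Derive}: $o(e)=o(f)$ and, for every letter $c$ occurring in it,
$\D_ce=\D_cf$ is a line of its block, \emph{in any position}.
\item[] \rl{Rename}: it is the image under a renaming of an earlier line of its
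block.
\end{itemize}
A proof is \emph{algebraic} if it uses only the first three justifications. It is
a proof \emph{up to congruence} if it uses only the first four, and a proof
\emph{up to renaming} in general. A block is \emph{circular} if it has a
\rl{Derive} line.
\end{definition}

Every line of a proof is valid. To see this, assume it for the earlier blocks, and
show that the sides of each line agree on the words of length at most $\ell$, by
induction on $\ell$ and then on the position of the line. The rules and renamings
preserve agreement up to length $\ell$, and a \rl{Derive} line needs agreement of
its derivatives only up to length $\ell-1$.

\begin{remark}
The \rl{Derive} lines are the hypotheses of circular coinduction.
In~\cite{source} they are frozen, which forbids their use in contexts, and letters
are constants. Proofs up to congruence drop the first restriction. They include
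the bisimulations up to congruence of~\cite{bp,rbr} between regular expressions.

They also subsume Salomaa's rule, in the form that infers $x=p^*q$ from $x=px+q$
when $o(p)=0$. Take $x=p^*q$ as a hypothesis, and use it in the derivative
$\D_cx=(\D_cp)x+\D_cq$ of the premise. Finally, any fixed finite set of valid
equations can be proved in a first block of constant size, after which all its
instances are available.
\end{remark}

The \emph{size} of a proof is its number of symbols. We prove the lower bound for
a measure that allows most subexpressions to be shared.

\begin{definition}[Weight]
The \emph{weight} of a proof is its number of lines, plus its number of distinct
subexpressions, plus the total length of the left factors in its circular blocks.
\end{definition}
The weight is at most three times the size. For an algebraic proof it is the size
with full sharing.

\section{A Pigeonhole Equation}\label{sec:eq}

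Fix $n\ge1$ and put $m=18n$ and $N=2m+1$. Let $E_n$ be equation~\eqref{eq:php}, and
write its right-hand side as $\alpha\gamma\beta$, with the three factors as
displayed.

Let $G$ be the symmetric group on $\Omega=\mathbb Z/N\mathbb Z$. Permutations act
on the right, so $gh$ means $g$ followed by $h$. Let
$\varphi\colon\{a,b\}^*\to G$ be the morphism that sends $a$ to $i\mapsto i+1$ and
$b$ to the transposition $(0\;1)$. We write $\varphi(e)$ for $\varphi(L(e))$. Put
\[
J_0=\{m+1,\dots,2m\},\qquad I_0=J_0\cup\{0\}.
\]
A word of $b^*a$ moves every $i\notin\{0,1\}$ to $i+1$. It follows by inspection
that
\begin{equation}\label{eq:track}
0h^{-1}\in I_0,\quad 0g=0,\quad 0\rho\notin J_0
\qquad\bigl(h\in\varphi(\alpha),\ g\in\varphi(\gamma),\ \rho\in\varphi(\beta)\bigr).
\end{equation}

\begin{lemma}\label{lm:system}
There are expressions $q_i$ $(i\in\Omega)$ of length $O(n)$ such that $o(q_i)=1$
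iff $i\notin J_0$, and
\[
\D_cq_i\doteq q_{i\varphi(c)}\quad(c\in\{a,b\}),\qquad
\alpha\gamma\beta\doteq\textstyle\sum_{i\in I_0}q_i,
\]
by derivations of polynomial size. Moreover, $E_n$ is valid.
\end{lemma}
\begin{proof}
Put $r=b^*a$ and $t_j=(1+ab^*)^j$ for $j\ge0$, with $t_j=0$ for $j<0$. Define
\[
q_0=\gamma\beta,\qquad q_1=(b+ar^{N-2})q_0+t_{m-1},\qquad
q_i=r^{N-i}q_0+b^*t_{m-i}\quad(2\le i<N).
\]
The identities follow from $\D_ar\doteq1$, $\D_br\doteq r$,
$\D_at_j\doteq b^*t_{j-1}$, $\D_bt_j\doteq0$ and
$\alpha\doteq\sum_{j\le m}r^j$. For any word $u$, the set $I_0\varphi(u)$ is larger
than $J_0$. Hence $o(\D_u(\alpha\gamma\beta))=1$. \qed
\end{proof}

\begin{theorem}\label{thm:lower}
Every proof up to congruence that has $E_n$ as a line has weight greater than
$6^{n/2}/N^3$.
\end{theorem}

The next two sections prove this theorem. For $\Delta\subseteq\Omega$, let
$\Alt_\Delta$ be the group of even permutations that fix $\Delta$ pointwise. We use
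one result on permutation groups, which is a special case
of~\cite[Theorem~5.2B]{dm}.

\begin{fact}\label{fact}
Let $k\ge10$ and $1\le r\le k/4$. A subgroup of index less than $\binom kr$ in the
symmetric group on $k$ points contains all even permutations that fix pointwise
some set of fewer than $r$ points.
\end{fact}
Since $\binom Nn\ge(N/n)^n>36^n$, every subgroup of $G$ of index at most $36^n$
contains some $\Alt_\Theta$ with $|\Theta|\le n$.

\section{A Semantics in which a Card is Lost}\label{sec:model}

In this section all expressions are over $\{a,b\}$.

\paragraph{\bf Dense languages}
A language is \emph{dense} if every word is a factor of one of its words. Suppose
that $z$ is not a factor in $L$ and $z'$ is not a factor in $L'$. Then $zz'$ is a
factor neither in $L\cup L'$ nor in $LL'$. Hence the sets
\[
\psi(e)=\{g\in G\mid L(e)\cap\varphi^{-1}(g)\text{ is dense}\}
\]
satisfy
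\begin{equation}\label{eq:psi}
\psi(e+f)=\psi(e)\cup\psi(f),\qquad
\psi(ef)=\psi(e)\varphi(f)\cup\varphi(e)\psi(f).
\end{equation}
The set $\varphi(e^*)$ is a subgroup of $G$. Applying~\eqref{eq:psi} to $e^*e^*$
shows that $\psi(e^*)=\varphi(e^*)$ if $L(e^*)$ is dense. Otherwise $\psi(e^*)$ is
empty.

\begin{lemma}\label{lm:index}
If $e$ has at most $s$ distinct subexpressions and $L(e)$ is dense, then
$|G|/|\varphi(e)|\le sN^6/2$.
\end{lemma}
\begin{proof}
Call a subexpression $t$ useful if $xL(t)y\subseteq L(e)$ for some words $x,y$. In
that case $|\varphi(t)|\le|\varphi(e)|$. So the union $U$ of the languages of the
useful subexpressions has $|\varphi(U)|\le s|\varphi(e)|$.

If $t$ is useful and $L(t)\neq\emptyset$, its immediate subexpressions are useful.
Structural induction therefore gives two facts.
\begin{enumerate}
\item Every word of $U$ of length at least $2$ is a product of two nonempty words
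of $U$.
\item For some $M$, every factor of a word of $U$ is a product of at most $M$ words
of $U$. (A factor of a word of $t^*$ is a factor in $L(t)$, or a word of $t^*$
between two such factors.)
\end{enumerate}

Let $z,z'$ be nonempty words, and mark the first letter of each of the $2M+2$ blocks
of $(zz')^{M+1}$. By density and the second fact, some segment of this word lies in
$U$ and has at least two marks. By the first fact, a shortest such segment has
exactly two. It is thus of the form $xzy$, with $x$ a proper suffix and $y$ a
nonempty prefix of $z'$, or of the same form with $z$ and $z'$ exchanged.

The word $a^{N-i}ba^i$ represents $(i\;\,i{+}1)$. So we can fix, for every $g\in G$,
a nonempty word $z_g$ of length at most $\lambda=N^3/2$ that represents $g$. Take
$z=z_g$ and $z'=z_{g'}$, with $g,g'$ independent and uniform. Given $g'$, there are
at most $\lambda^2$ pairs $(x,y)$, and for each of them $\varphi(xzy)$ is uniform.
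The same holds with the roles exchanged. The union bound gives
$1\le2\lambda^2|\varphi(U)|/|G|$. \qed
\end{proof}

An expression is \emph{tame} if $\varphi(f^*)$ has index at most $6^n$ in $G$ for
each of its subexpressions $f^*$ with a dense language.

\paragraph{\bf Cells and tests}
A \emph{cell} is a coset $C=\Alt_\Delta g$ with $|\Delta|\le n$. It consists of the
permutations that have the parity of $g$ and coincide with $g$ on $\Delta$, and it
determines $\Delta$. A \emph{test} is a pair $(I,J)$ of subsets of $\Omega$ with
$|I|=m+1$ and $|J|=m$. A permutation $g$ \emph{agrees} with $(I,J)$ at $i$ if
\[
i\in I\iff ig\in J .
\]
No permutation agrees everywhere. The cell $\Alt_\Delta g$ \emph{passes} $(I,J)$ if
$g$ agrees with it on $\Delta$. For a set $X$ of cells, $\Gamma(X)$ is the set of
tests passed by some member of $X$.

If $C$ is a cell, so is $hC\rho$ for $h,\rho\in G$. With the action
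$h(I,J)\rho=(Ih^{-1},J\rho)$ on tests, we have $\Gamma(hX\rho)=h\Gamma(X)\rho$.

A cell may pass a test and still be covered by cells that do not pass it. The next
two lemmas show that symmetry excludes this. Call $X$ \emph{saturated} if every test
passed by a cell $C\subseteq\bigcup X$ belongs to $\Gamma(X)$.

\begin{lemma}\label{lm:sym}
Let $|\Theta|\le n$. If $\Gamma(X)$ is invariant under the left action of
$\Alt_\Theta$, or under its right action, then $X$ is saturated.
\end{lemma}
\begin{proof}
We treat the left action. We use only that $I$, $J$ and their complements have at
least $m$ points, so the other case follows by taking inverses.

Let $C=\Alt_\Delta g_0\subseteq\bigcup X$ pass $(I,J)$. As $m>2n$, some $g\in C$
agrees with $(I,J)$ on $\Delta\cup\Theta$. Choose a cell $\Alt_\Lambda g$ in $X$.
There is an $h\in\Alt_\Theta$ such that $i\in Ih\Leftrightarrow ig\in J$ for all
$i\in\Lambda$. Indeed, this holds already on $\Lambda\cap\Theta$, and both $I$ and
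its complement have more than $n$ points outside $\Theta$. Hence
$(Ih,J)\in\Gamma(X)$, and by invariance $(I,J)\in\Gamma(X)$. \qed
\end{proof}

\begin{lemma}\label{lm:twist}
Let $|\Theta|\le n$ and $Q=\Gamma(X)$. Suppose that for every $h\in\Alt_\Theta$ there
is a $\rho\in G$ with $hQ=Q\rho$. Then $X$ is saturated.
\end{lemma}
\begin{proof}
\emph{Step 1: reduction to $\rho=h$.}
The pairs $(h,\rho)\in\Alt_\Theta\times G$ with $hQ=Q\rho$ form a group. Let $P$ be a
minimal subgroup of it whose first projection is onto $\Alt_\Theta$, and let $Z$ be
the kernel of this projection. By minimality, every maximal subgroup of $P$ contains
$Z$. Let $P$ act on $\Omega$ through its second coordinate. If this action is
trivial, Lemma~\ref{lm:sym} applies.

Otherwise let $O$ be an orbit with more than one point. The stabilizer of a point of
$O$ lies in a maximal subgroup $M$ of index at most $N$. Put $N'=N-|\Theta|$. Since
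$2N<\binom{N'}2$, Fact~\ref{fact} with $r=2$ shows that $M/Z$ contains a point
stabilizer of $\Alt_\Theta$ acting on $\Omega\setminus\Theta$. Such a stabilizer is
maximal, so it equals $M/Z$. Thus $M$ has index $N'>N/2$, and it is therefore the
stabilizer we started from.

So $O$ is isomorphic to $\Omega\setminus\Theta$ as a $P$-set, and there is no room
for a second nontrivial orbit. Extend an isomorphism $\Omega\setminus\Theta\to O$ to
some $\pi\in G$. Then $\rho=\pi^{-1}h\pi$ for all $(h,\rho)\in P$. Replacing $X$ by
$X\pi^{-1}$, which does not affect saturation, we may assume that $Q$ is invariant
under
\begin{equation}\label{eq:diag}
(I,J)\mapsto(Ih,Jh)\qquad(h\in\Alt_\Theta).
\end{equation}

\emph{Step 2: choice of a permutation.}
Let $C=\Alt_\Delta g_0\subseteq\bigcup X$ pass $(I,J)$. Colour each point with two
bits, which record its membership in $I$ and in $J$. The sizes of the colour classes
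satisfy
\[
k_{10}=k_{01}+1,\qquad k_{00}=k_{11}=m-k_{01}.
\]
By adding points of colour $10$ or $01$ to $\Theta\cup\Delta\cup\Delta g_0$, we
obtain a set $T$ with $|T|\le6n+1$ and $|T\cap I|=|T\cap J|+1$. The restriction of
$g_0$ to $\Delta$ then extends to a bijection
$T\setminus\{i_0\}\to T\setminus\{j_0\}$ that agrees with $(I,J)$ on its whole
domain, for some $i_0\in T\cap I$ and $j_0\in T\setminus J$.

There are two ways in which we may complete this bijection to a permutation $g$. One
is a single path from $i_0$ to $j_0$ through all points outside $T$. The other is
such a path together with one cycle, each through more than $n$ points outside $T$.
The two results have opposite parities, so we can choose $g\in C$. Take a cell
$\Alt_\Lambda g$ in $X$.

\emph{Step 3: recolouring.}
Agreement at $i$ says that the first bit of $i$ equals the second bit of $ig$. It
holds on $T\setminus\{i_0\}$. The remaining edges $i\to ig$ with $i\in\Lambda$ are at
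most $n$ in number. They therefore form disjoint segments, none of which is the whole
cycle or the whole path.

One of the pairs $\{00,11\}$ and $\{01,10\}$ has at least $m/2-|T|\ge2n$ points of
each of its colours outside $T$. Within this pair, either bit can be prescribed and
then determines the other. Walk along each segment, starting from its end in $T$ if
it has one. In this way we assign new colours from the pair to at most $2n$ points
outside $T$, so that all the edges agree.

Some even permutation $h$ that fixes $T$ pointwise gives these points their new
colours in $(Ih,Jh)$. Then $\Alt_\Lambda g$ passes $(Ih,Jh)$, and $(I,J)\in Q$
by~\eqref{eq:diag}. \qed
\end{proof}

\paragraph{\bf The semantics}
We assign a set of cells to every expression. It is empty for $0$, $1$, $a$ and $b$,
and
\begin{gather*}
X(e+f)=X(e)\cup X(f),\qquad X(ef)=X(e)\varphi(f)\cup\varphi(e)X(f),\\
X(e^*)=\{C\mid C\text{ is a cell contained in }\psi(e^*)\}.
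\end{gather*}
Here $X(e)\varphi(f)$ is the set of all $C\rho$ with $C\in X(e)$ and
$\rho\in\varphi(f)$, and similarly on the left. By~\eqref{eq:psi} we have
$\bigcup X(e)\subseteq\psi(e)$. Equality holds when $e$ is tame, because a subgroup
containing some $\Alt_\Theta$ with $|\Theta|\le n$ is a union of cells.

Write $\Gamma(e)$ for $\Gamma(X(e))$. Then $\Gamma(e^*)$ depends only on $L(e^*)$, and
\begin{equation}\label{eq:gamma}
\Gamma(e+f)=\Gamma(e)\cup\Gamma(f),\qquad
\Gamma(ef)=\Gamma(e)\varphi(f)\cup\varphi(e)\Gamma(f).
\end{equation}
Let $e\lesssim f$ mean that $L(e)\subseteq L(f)$ and $\Gamma(e)\subseteq\Gamma(f)$,
and let $\approx$ be the associated equivalence. The definitions give:
\begin{equation}\label{eq:sat}
\text{if $L(e)\subseteq L(f)$, $f$ is tame and $X(f)$ is saturated, then
$e\lesssim f$.}
\end{equation}

\begin{lemma}\label{lm:ka}
The relation $\approx$ is a congruence that satisfies all the axioms. It satisfies
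the induction rules whenever $x$ and $p^*$ are tame. It does not satisfy $E_n$.
\end{lemma}
\begin{proof}
Congruence and the semiring laws follow from~\eqref{eq:gamma}. The cells of $1+ee^*$
and of $1+e^*e$ are contained in $\psi(e^*)$, so they belong to $X(e^*)$.

Suppose that $px\lesssim x$. Then $\varphi(p)\Gamma(x)\subseteq\Gamma(x)$, so
$\Gamma(x)$ is invariant under the left action of $H=\varphi(p^*)$. If $L(p^*)$ is not
dense, then $\Gamma(p^*x)=H\Gamma(x)=\Gamma(x)$. If it is dense, then $H$ contains some
$\Alt_\Theta$ with $|\Theta|\le n$, and $p^*x\lesssim x$ by Lemma~\ref{lm:sym}
and~\eqref{eq:sat}. The other induction rule is symmetric.

The cell $\Alt_\emptyset$ belongs to $X((a+b)^*)$ and passes every test. On the other
side, $L(b^*)$ is not dense, so
$X(\alpha\gamma\beta)=\varphi(\alpha)X(\gamma)\varphi(\beta)$. All members of a cell
$C=\Alt_\Delta g\in X(\gamma)$ fix $0$, which forces $0\in\Delta$.
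By~\eqref{eq:track}, a cell $hC\rho$ of $\alpha\gamma\beta$ thus prescribes an image
outside $J_0$ for the point $0h^{-1}\in I_0$. Hence
$(I_0,J_0)\notin\Gamma(\alpha\gamma\beta)$. \qed
\end{proof}

\section{A Lower Bound for Coinduction up to Congruence}\label{sec:lower}

Let $\sigma$ be a substitution that maps the letters of a proof to expressions over
$\{a,b\}$. While $\sigma$ is fixed, $\varphi(e)$, $\Gamma(e)$, $\lesssim$, $\approx$ and
tameness refer to $\sigma e$. In contrast, $L(e)$ and derivatives are taken before
$\sigma$ is applied. Derivatives of tame expressions are tame.

\begin{definition}[Defects]
A valid equation $e=f$, read in either direction, has a \emph{$\sigma$-defect at} the
word $u$ if $\Gamma(\D_ue)\not\subseteq\Gamma(\D_uf)$. The \emph{value} of this defect
is $\Gamma(\D_uf)$.
\end{definition}

We shall show that a proof of small weight has no defects. We start with axioms and
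lemmas.

\begin{lemma}\label{lm:inst}
Axioms have no $\sigma$-defects. If a valid equation $e=f$ has no
$(\sigma\circ\tau)$-defect, then $\tau e=\tau f$ has no $\sigma$-defect.
\end{lemma}
\begin{proof}
The semiring laws have no defects, since derivatives respect $\doteq$. The unfolding
laws have none at $\eps$, by Lemma~\ref{lm:ka}. For $u\ne\eps$, write~\eqref{eq:star}
as $\D_u(e^*)\doteq pe^*$. Then $\D_u(1+ee^*)\doteq pe^*$, and
$\D_u(1+e^*e)\doteq p(1+e^*e)\lesssim pe^*$.

For the second claim, take the least relation that contains $(0,0)$ and all pairs
$(\tau\D_ve,\tau\D_vf)$, and is closed under $\doteq$, sums, and multiplication of both
sides on the left by an expression. By assumption it is contained in $\approx$. Its
pairs are valid equations, so related expressions have the same value of $o$. It is
therefore closed under derivatives, by~\eqref{eq:chain}. \qed
\end{proof}

In the next lemma, defects are ordered first by the length of their word and then by
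the position of their line.

\begin{lemma}\label{lm:descent}
Consider a block of a proof up to congruence, in which all expressions are tame and no
\rl{Lemma} line has a defect. Suppose that a line has a defect at $u\ne\eps$ with value
$Q$. Then one of the following holds.
\begin{itemize}
\item[a)] The block has a smaller defect whose value $Q'$ satisfies $Q'\rho\subseteq Q$
for some $\rho\in G$.
\item[b)] The line is $pe=pf$ or $p^*x\le x$, with left factor $p$. For some word $w$,
the set $\varphi(\D_wp)$ is nonempty and $\varphi(\D_wp)Q'\subseteq Q$. Here $Q'$ is
the value of a defect of the block at $\eps$. It is $\Gamma(e)$ or $\Gamma(f)$ in the
first case, and $\Gamma(x)$ in the second.
\end{itemize}
\end{lemma}
\begin{proof}
We distinguish cases by the justification of the line, using~\eqref{eq:gamma} and the
validity of all lines. Fix a test $t\notin Q$ that witnesses the defect.
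\begin{itemize}
\item \rl{Derive}. Write $u=cv$. The letter $c$ occurs in the line, since otherwise
both derivatives are $\doteq0$. The line $\D_ce=\D_cf$ has a defect at $v$ with value
$Q$.

\item Symmetry and congruence for $+$. The premise has a defect at $u$ whose value is
contained in $Q$.

\item Transitivity, from $e=r$ and $r=f$, with $Q=\Gamma(\D_uf)$. If
$\Gamma(\D_ur)\not\subseteq Q$, the second premise has a defect with value $Q$.
Otherwise the first has one whose value is contained in $Q$.

\item The line $ep=fp$, with $Q=\Gamma(\D_u(fp))$. The two sides share the sum
in~\eqref{eq:prod}, as well as the set $\varphi(\D_ue)\Gamma(p)$. So
$t\in\Gamma(\D_ue)\rho$ for some $\rho\in\varphi(p)$, whereas
$\Gamma(\D_uf)\rho\subseteq Q$. This gives a).

\item The line $e^*=f^*$. We have $e^*\approx f^*$. By~\eqref{eq:star}, the preceding
argument gives a defect of the premise at a suffix of $u$, as required in a).

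\item The line $pe=pf$, with $Q=\Gamma(\D_u(pf))$. If $t$ comes from a summand $\D_we$
in~\eqref{eq:prod}, we get a). Otherwise $t\in\varphi(\D_up)\Gamma(e)$, because
$\Gamma(\D_up)\varphi(e)$ is shared. As $\varphi(\D_up)\Gamma(f)\subseteq Q$, the
premise has a defect at $\eps$ with value $\Gamma(f)$. This gives b).

\item The line $xp^*\le x$. Put $y=\D_ux$, so that $Q=\Gamma(y)$. Write~\eqref{eq:prod}
as $\D_u(xp)\doteq yp+r$. Since $L(xp^*)=L(x)$, \eqref{eq:prod} and~\eqref{eq:star} give
$\D_u(xp^*)\doteq(y+r)p^*$. If $yp+r\lesssim y$, then $(y+r)p^*\lesssim y$ by
Lemma~\ref{lm:ka}, and there would be no defect. So the premise has a defect at $u$ with
value $Q$.

\item The line $p^*x\le x$, where $Q=\Gamma(\D_ux)$. Let $S$ be the set of nonempty
words $w$ with $u\in L(p^*)w$. Then
\[
\D_u(p^*x)\doteq\textstyle\sum_{w\in S}\bigl((\D_wp)p^*x+\D_wx\bigr).
\]
Suppose that a) fails. Then, for $w\in S$, the inclusion $\Gamma(\D_wx)\subseteq Q$
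implies $\Gamma(\D_w(px))\subseteq Q$. By~\eqref{eq:prod}, this in turn implies
$\Gamma(\D_{w'}x)\subseteq Q$ whenever $w\in L(p)w'$ and $w'\neq\eps$. Starting from
$w=u$, we conclude that $\Gamma(\D_wx)$ and $\Gamma((\D_wp)x)$ are contained in $Q$ for
all $w\in S$.

As $\varphi(p^*x)=\varphi(x)$, the only remaining possibility is that
$t\in\varphi(\D_wp)\Gamma(p^*x)$ for some $w\in S$. But
$\varphi(\D_wp)\Gamma(x)\subseteq Q$. So the line itself has a defect at $\eps$ with value
$\Gamma(x)$, and b) holds. \qed
\end{itemize}
\end{proof}

Lemma~\ref{lm:descent} will show that minimal defects have few values, up to the right
action of $G$. The next lemma will show that these values include many left translates
of any one of them.

\begin{lemma}\label{lm:many}
Let $e$ be tame and $t\in\Gamma(e)$. Then $t\in\Gamma(w)$ for some word $w\in L(e)$, or
there is a set $Y\subseteq G$ with $|Y|\ge|G|/6^n$ and the following property: for every
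$g\in Y$, some word $v$ satisfies $g\in\varphi(v)$ and $g^{-1}t\in\Gamma(\D_ve)$.
\end{lemma}
\begin{proof}
By induction on $e$. The cases $0$ and $1$ are empty, a letter satisfies the first
alternative, and sums are immediate.

Let $e=f^*$. Since $\Gamma(e)$ is nonempty, $L(\sigma e)$ is dense, so the group
$Y=\varphi(e)$ is large enough. It leaves $\Gamma(e)$ invariant. Each $g\in Y$ lies in
$\varphi(v)$ for some $v\in L(e)$, and $e\lesssim\D_ve$ by~\eqref{eq:star}
and~\eqref{eq:easy}.

Let $e=e_1e_2$. One case is $t=t'\rho$, with $t'\in\Gamma(e_1)$, $\rho\in\varphi(w_2)$ and
$w_2\in L(e_2)$. If induction gives a word $w_1$, take $w_1w_2$. If it gives a set $Y$, the
same set works, because $(\D_ve_1)e_2\lesssim\D_ve$. The other case is $t=ht'$, with
$t'\in\Gamma(e_2)$, $h\in\varphi(w_1)$ and $w_1\in L(e_1)$. If induction gives a word
$w_2$, take $w_1w_2$. If it gives a set $Y$, then $hY$ works, because
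$\D_ve_2\lesssim\D_{w_1v}e$. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:lower}]
Suppose that the proof has $B$ blocks and weight $W\le6^{n/2}/N^3$. Let $\|\sigma\|$ be the
total number of distinct subexpressions of the images of letters under $\sigma$. We prove
the following by induction on $j$:
\begin{center}
if $\|\sigma\|\le3+(B-j)W$, then block $j$ has no $\sigma$-defect.
\end{center}
Applied to the substitution that fixes $a$ and $b$ and sends all other letters to $0$, this
says that $\approx$ satisfies $E_n$, contradicting Lemma~\ref{lm:ka}.

Fix $j$ and $\sigma$. For every expression $e$ of the proof, $\sigma e$ has at most
$3+BW\le2W^2$ distinct subexpressions. Since $W^2N^6\le6^n$, it is tame by
Lemma~\ref{lm:index}. If a \rl{Lemma} line uses a substitution $\tau$, we may assume that
$\tau$ fixes the letters absent from the line it is applied to. Its other values are
subexpressions of the proof, so $\|\sigma\circ\tau\|\le\|\sigma\|+W$. By the induction
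hypothesis and Lemma~\ref{lm:inst}, such a line has no defect. Neither has a derivative of a
line of an earlier block. So Lemma~\ref{lm:descent} applies.

If the block is not circular, it has no defect at $\eps$, by Lemma~\ref{lm:ka}. By
Lemma~\ref{lm:descent} it then has no smallest defect, and hence none at all.

Now suppose that the block is circular and has a defect. Let $\mu$ be the least cardinality
of the value of one of its defects, and call a value of cardinality $\mu$ \emph{minimal}.

\emph{The minimal values lie in at most $4W$ orbits of the right action of $G$.}
For each left factor $p$ of the block, take a nondeterministic automaton for $L(p)$ with at
most $|p|+1$ states. For each state, choose one element of $\bigcup_v\varphi(v)$, where $v$
ranges over the words accepted from that state, provided this set is nonempty. The chosen
elements form a set $T_p$. It meets every nonempty set $\varphi(\D_wp)$, because $L(\D_wp)$ is
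a union of languages of states.

Let $\mathcal Q$ consist of the sets $\Gamma(e)$, for $e$ a side of a line of the block,
together with the sets $hQ'$, for each line with a left factor $p$, each $h\in T_p$, and each
of the at most two candidates $Q'$ in Lemma~\ref{lm:descent}.b). Then $|\mathcal Q|\le4W$.

We show, by induction on the order of defects, that every minimal value $Q$ is a right
translate of a member of $\mathcal Q$. For a defect at $\eps$ we have $Q\in\mathcal Q$.
Otherwise Lemma~\ref{lm:descent} provides a value $Q'$, and $|Q'|\ge\mu$ turns its inclusions
into equalities. In case a), $Q=Q'\rho$ with $Q'$ minimal, and induction applies. In case b),
$Q=hQ'$ for \emph{every} $h\in\varphi(\D_wp)$, and we may take $h\in T_p$.

\emph{A minimal value has many symmetries.}
Take a line with a defect at $u$ of minimal value $Q$. Let $e$ and $f$ be the derivatives of
its sides by $u$, so that $Q=\Gamma(f)$ and there is a test $t\in\Gamma(e)\setminus Q$. For
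$w\in L(e)=L(f)$ we have $\Gamma(w)\subseteq Q$, by~\eqref{eq:easy}. So Lemma~\ref{lm:many}
provides a set $Y$.

Let $g\in Y$, with corresponding word $v$. By~\eqref{eq:easy},
\[
g\,\Gamma(\D_vf)\subseteq\Gamma(v\,\D_vf)\subseteq Q .
\]
Thus $g^{-1}t$ witnesses a defect at $uv$ whose value is contained in $g^{-1}Q$. By
minimality, this value equals $g^{-1}Q$.

Let $K$ be the group of all $h\in G$ for which $hQ$ is a right translate of $Q$. If
$g_1^{-1}Q$ and $g_2^{-1}Q$ are in the same right orbit, then $g_2g_1^{-1}\in K$. Hence
$|Y|\le4W|K|$, and $K$ has index at most $4W\cdot6^n\le36^n$. By Fact~\ref{fact}, $K$ contains
some $\Alt_\Theta$ with $|\Theta|\le n$. By Lemma~\ref{lm:twist}, $X(\sigma f)$ is saturated.
Now~\eqref{eq:sat} gives $t\in Q$, a contradiction. \qed
\end{proof}

\section{Coinduction up to Renaming}\label{sec:upper}

We now show that one equation, together with its renamings, can stand for an exponentially
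large bisimulation. We append to every word a suffix that stores a state of the bisimulation.
Derivatives consume the word from the left, while renamings update the suffix.

\paragraph{\bf Certificates}
A \emph{linear system} over an alphabet $A$ consists of expressions $p_1,\dots,p_r$, sets
$\delta(i,c)\subseteq\{1,\dots,r\}$, and semiring derivations of
$\D_cp_i\doteq\sum_{j\in\delta(i,c)}p_j$ for all $i$ and all $c\in A$. For any two
expressions, their partial derivatives~\cite{antimirov} give a linear system of polynomial size
that contains both.

We encode a pair $(S,T)$ of sets of indices by Boolean variables
$x=(s_1,\dots,s_r,t_1,\dots,t_r)$. A Boolean circuit with inputs $x$ and binary gates describes
a relation between such sets. Let $\Phi(x,y)$ consist of the clauses that define its gate
variables $y$, and of the unit clause that asserts its output. For $c\in A$, let
$\mathit{Next}_c$ consist of the clauses defining a circuit of binary disjunctions and constants
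$0$ that computes the $c$-successor of $x$ in new variables $x'$.

A derivation in \emph{extended resolution} uses resolution, weakening, and the introduction of
clauses defining $z\leftrightarrow\chi(u,v)$, where $z$ is a new variable and $\chi$ is a binary
Boolean function. This system is polynomially equivalent to extended Frege~\cite{cr}.

\begin{definition}[Certificates]
A \emph{certificate} for $e=f$ consists of a linear system, semiring derivations of
$e\doteq\sum_{i\in S_0}p_i$ and $f\doteq\sum_{i\in T_0}p_i$, a circuit that accepts $(S_0,T_0)$,
and the following derivations in extended resolution:
\begin{itemize}
\item[i)] from $\Phi(x,y)$, the clauses $\neg s_i\vee\bigvee_{j\in O}t_j$ and
$\neg t_i\vee\bigvee_{j\in O}s_j$ for all $i\in O$, where $O=\{i\mid o(p_i)=1\}$;
\item[ii)] for each $c\in A$, from $\Phi(x,y)\cup\mathit{Next}_c$, the clauses $\Phi(x',y')$,
where the $y'$ are among the variables introduced.
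\end{itemize}
\end{definition}
Conditions i) and ii) say that the circuit provably describes a bisimulation.

\begin{theorem}\label{thm:upper}
A certificate for $e=f$ can be converted in polynomial time into a proof of $e=f$ up to renaming.
This proof has a single \rl{Derive} line, and uses neither the unfolding laws nor the induction
rules.
\end{theorem}

List all Boolean variables of the certificate in a fixed order, and take two new letters
$z^0,z^1$ for each variable $z$. For a conjunction $\kappa$ of literals, let $\cd\kappa$ be the
product, over all variables $z$ in order, of
\[
z^1\text{ if $\kappa$ contains $z$},\qquad z^0\text{ if $\kappa$ contains $\neg z$},\qquad
z^0+z^1\text{ otherwise}.
\]
If $\kappa$ is contradictory, put $\cd\kappa=0$. A disjunction of conjunctions is encoded by the
sum of their encodings. In particular, $\cd{\neg\Psi}$ is defined for every set $\Psi$ of clauses.
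Distributivity gives
\begin{equation}\label{eq:split}
\cd\kappa\doteq\cd{\kappa\wedge z}+\cd{\kappa\wedge\neg z}.
\end{equation}
A \emph{form} is a sum of expressions $p\cd\kappa$, where $p$ contains none of the letters
$z^0,z^1$. The derivations in the next two lemmas take place within one block and can be
constructed in polynomial time. They use only renaming, the semiring laws and equational
reasoning.

\begin{lemma}[Assignment]\label{lm:assign}
Let $z,u,v$ be distinct variables and $\chi$ a binary Boolean function. From an equation between
forms one can derive the equation obtained by substituting $\chi(u,v)$ for $z$ in every
conjunction, and writing the affected part in disjunctive normal form.
\end{lemma}
\begin{proof}
For each $(i,j,k)\in\{0,1\}^3$, apply the renaming
\[
u^{1-i}\mapsto0,\qquad v^{1-j}\mapsto0,\qquad
z^{1-\chi(i,j)}\mapsto0,\qquad z^{\chi(i,j)}\mapsto z^k .
\]
Modulo $\doteq$, it sends $\cd\kappa$ to $0$ unless $\kappa$ is consistent with $u=i$, $v=j$ and
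$z=\chi(i,j)$. In that case it sends $\cd\kappa$ to
$\cd{\kappa'\wedge u{=}i\wedge v{=}j\wedge z{=}k}$, where $\kappa'$ is the part of $\kappa$ on the
other variables. Add the eight equations. The terms that arise from $\kappa$ list the truth table
of $\kappa[\chi(u,v)/z]$ over $u,v,z$, and we regroup them by~\eqref{eq:split}. In particular,
conjunctions without $z$ are recovered unchanged. \qed
\end{proof}

\begin{lemma}[Elimination]\label{lm:elim}
Let $\Psi\supseteq\Phi$ be the set of clauses of an extended resolution derivation from $\Phi$. Let
$F,F'$ be forms whose conjunctions contain no variable introduced by this derivation, and let $p$
contain none of the letters $z^0,z^1$. From $F+p\cd{\neg\Psi}=F'+p\cd{\neg\Psi}$ one can derive
$F+p\cd{\neg\Phi}=F'+p\cd{\neg\Phi}$.
\end{lemma}
\begin{proof}
Undo the steps of the derivation, last step first. By~\eqref{eq:split}, the term of a resolvent or
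a weakening is absorbed by the terms of its premises, so it can be dropped on both sides. To undo the
introduction of $z\leftrightarrow\chi(u,v)$, assign $\chi(u,v)$ to $z$ by Lemma~\ref{lm:assign}. The
terms of the defining clauses become $0$, and at this stage no other conjunction contains $z$. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:upper}]
Let $\#$ be another new letter and put $\top=(\sum_{c\in A}c)^*$. The first line of the first block,
justified by \rl{Derive}, is
\begin{equation}\label{eq:hyp}
\sum_ip_i\#\cd{s_i}+\top\#\cd{\neg\Phi(x,y)}\;=\;
\sum_ip_i\#\cd{t_i}+\top\#\cd{\neg\Phi(x,y)} .
\end{equation}
Both sides have $o=0$. It remains to derive the derivatives of this equation, and it suffices to do
so modulo $\doteq$.

The derivative by a letter $z^0$ or $z^1$ is $0=0$.

The derivative by $\#$ is
\[
\textstyle\sum_{i\in O}\cd{s_i}+\cd{\neg\Phi}=\sum_{i\in O}\cd{t_i}+\cd{\neg\Phi}.
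\]
Let $\Psi$ be the set of clauses of derivation i). Splitting on the variables $t_j$ in turn gives
\[
\textstyle\cd{s_i}\le\sum_{j\in O}\cd{t_j}+\cd{s_i\wedge\bigwedge_{j\in O}\neg t_j},
\]
and for $i\in O$ the last term is a summand of $\cd{\neg\Psi}$. The same holds with $s$ and $t$
exchanged. So the semiring laws prove the required equation with $\Psi$ in place of $\Phi$, and
Lemma~\ref{lm:elim} applies.

The derivative by $c\in A$ is~\eqref{eq:hyp} with each $p_i$ replaced by
$\sum_{j\in\delta(i,c)}p_j$. We derive it from~\eqref{eq:hyp} in three steps.
\begin{enumerate}
\item Assign $x'$ to $x$ and $y'$ to $y$, one variable at a time. This gives~\eqref{eq:hyp} in the
primed variables.
\item Add $\top\#\cd{\neg\Psi}$ to both sides, where $\Psi\supseteq\Phi(x',y')$ is the set of
clauses of derivation ii). By Lemma~\ref{lm:elim} we obtain
\[
\textstyle\sum_jp_j\#\cd{s'_j}+R=\sum_jp_j\#\cd{t'_j}+R,\qquad
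R=\top\#\cd{\neg(\Phi(x,y)\cup\mathit{Next}_c)} .
\]
\item Assign to each gate of $\mathit{Next}_c$ its definition, in reverse topological order. The terms
of its defining clauses vanish. A term $p_j\#\cd z$ becomes $p_j\#\cd u+p_j\#\cd v$ if $z$ is the
disjunction of $u$ and $v$, and it vanishes if $z$ is the constant $0$. We remove repeated summands
after each assignment. In the end $\cd{s'_j}$ has become the sum of the $\cd{s_i}$ with
$j\in\delta(i,c)$, and likewise for $t'_j$, as required.
\end{enumerate}

This completes the first block. Now take a truth assignment that satisfies $\Phi$ and gives $x$ the
value $(S_0,T_0)$. In a second block, instantiate~\eqref{eq:hyp} by $\#\mapsto1$, $z^k\mapsto1$ and
$z^{1-k}\mapsto0$, where $k$ is the value of $z$. Modulo $\doteq$, the result is
$\sum_{i\in S_0}p_i=\sum_{i\in T_0}p_i$, which is $e=f$.

Every form above has polynomially many summands, each of polynomial length, and polynomially many
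steps are performed. \qed
\end{proof}

\begin{corollary}\label{cor:sep}
The equations $E_n$ have proofs up to renaming of size $n^{O(1)}$. Their proofs up to congruence have
size $2^{\Omega(n)}$. Their algebraic proofs have size $2^{\Omega(n)}$ even when equal subexpressions
are shared.
\end{corollary}
\begin{proof}
The lower bounds follow from Theorem~\ref{thm:lower}. For the upper bound, take the linear system that
consists of $(a+b)^*$ and the expressions $q_i$ of Lemma~\ref{lm:system}. Relate $\{(a+b)^*\}$ to every
set of at least $m+1$ of the $q_i$. Use the counting circuit whose gate $(i,j)$ says that at least $j$ of
the first $i$ inputs are true.

Exchanging two adjacent inputs affects only one row of gates, and each gate of the later rows is proved
unchanged by a derivation of constant size. A letter permutes the inputs by fewer than $N$ such exchanges,
which gives ii). If the first $m+1$ inputs are false, one derives row by row that the gates $(i,1)$ for
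$i\le m+1$, and then the gates $(m+1+i,i+1)$, are false. The last of these is the output gate $(N,m+1)$.
This gives i), and Theorem~\ref{thm:upper} applies. \qed
\end{proof}

\begin{corollary}\label{cor:barrier}
If all tautologies have extended Frege proofs of polynomial size and
$\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, then all valid equations have proofs up to renaming of
polynomial size.
\end{corollary}
\begin{proof}
In the linear system of partial derivatives, language equivalence of two sets of states is a bisimulation,
and it is decidable in polynomial space. By the second assumption it has a circuit of polynomial size. By
the first, i) and ii) have derivations of polynomial size. \qed
\end{proof}

\section{Discussion}\label{sec:disc}

For classical regular expressions, these results address both matters raised in~\cite{source}. Finitely many
extra equations cannot save circular coinduction with fixed letters from exponential proofs, and neither can
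the removal of freezing. Once the letters in hypotheses may be renamed, coinduction has an exponential
advantage over Kleene algebra. Theorem~\ref{thm:lower} is optimal up to the constant in the exponent: the
bisimulation on sums of partial derivatives gives a proof of size $2^{O(\ell)}$ for every valid equation of
length $\ell$.

We now turn to related work. Worthington~\cite{worthington} and Kozen~\cite{kozen08} give exponential upper
bounds for algebraic and coinductive proofs. That some equations need superpolynomial proofs follows from the
unproved assumption $\mathrm{NP}\neq\mathrm{PSPACE}$, but this argument applies to all proof systems alike and
separates none of them. Bonchi and Pous~\cite{bp} show that bisimulations up to congruence can be exponentially
smaller than plain ones. Other coinductive and cyclic calculi appear in~\cite{grabmayer,dp}, and
in~\cite{kolesar} coinductive proofs serve as certificates in a zero-knowledge protocol. We know of no earlier
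unconditional superpolynomial lower bound for coinductive proofs of regular equations that allows arbitrary
auxiliary hypotheses and lemmas.

Several of our ingredients have precedents. Finite groups as obstacles to derivability go back to
Conway~\cite{conway} and Krob~\cite{krob}. Subgroups of small index were used for lower bounds by
Yannakakis~\cite{yannakakis}. There symmetry is an assumption, whereas here it is derived from the size of the
proof. The choice of a minimal defect was suggested by the canonical basis of a closure system~\cite{gd}.
Bisimulation up to substitution is known from process calculi~\cite{sangiorgi}, and Krishnamurthy~\cite{krish}
used symmetry to shorten proofs of the pigeonhole principle. The idea behind Lemma~\ref{lm:elim}, that very simple
substitutions can replace extension variables, is due to Pitassi and Urquhart~\cite{pu} and to Buss~\cite{buss}.
Theorem~\ref{thm:upper} carries it from tautologies to invariants over words of unbounded length.

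Three questions remain. Our separation uses renaming, and we do not know whether algebraic proofs with sharing
polynomially simulate proofs up to congruence. The weight counts left factors in circular blocks at their full
length, and we have not shown that they can be shared as well. Finally, it would be interesting to carry
Theorem~\ref{thm:upper} over to the generalized regular expressions of~\cite{source}, in particular to functors
that involve the powerset.

\end{document}
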